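# Feedback Matters: Training on Past Winners Cancels Maximization Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that selects the top-ranked ads tends to overestimate their value. This maximization bias has been analyzed as if the training set were given from outside, although an advertising system trains on the ads that its own earlier models selected. We quantify the bias in this closed loop. For generalized linear models, it equals the usual bias multiplied by $1-\rho$, where the overlap $\rho$ depends only on the retraining schedule. With $p$ features and $N$ samples, the usual bias is typically of order $p/N$, and our error is $O((p/N)^{3/2}\log(eN/p))$, uniformly in the dimension. Training on the full history cancels the bias to first order, and the expected surplus of predicted over actual clicks stays bounded at every horizon. A sliding window leaves one half of the bias, and any finite-memory weighting by age leaves at least one third. For Gaussian linear models we also find the exact leading term that survives the cancellation. Variance-based debiasing therefore overcorrects in a closed loop, and we give an adjusted rule.

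## 1 Introduction

Advertising platforms bid according to predicted click rates, so predictions must be accurate on the ads that are selected. A typical system repeats three steps:

(1) It fits a model to the logged impressions.

(2) It ranks new candidates and displays the best ones.

(3) It adds the displayed ads and their outcomes to the log.

Fan, Si and Zhang (2023) study the maximization bias caused by Step (2). They relate it to the variance of the predictor and propose variance-adjusting debiasing (VAD). They also note that Step (3) fills the training set with previous winners, and they treat this as a covariate shift.

However, this shift is produced by the same label noise that causes the error of the current model. How much maximization bias does a model have when it is trained on its own winners?

**Example 1.** Candidates have $d$ standard Gaussian features, the response is linear, and the top $\alpha$ proportion is displayed. Each system below trains on $N$ impressions. All have the same limiting training distribution, the same test distribution, and the same predictor variance to first order. For an explicit constant $b>0$ proportional to $d-1$, their biases are:

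| Training set | First-order bias |
|---|---|
| Independent draws from the limiting distribution of winners | $b/N$ |
| The system's latest $N$ winners | $b/(2N)$ |
| All the system's winners so far | $0$ |
| All the system's winners so far, followed by VAD | below $-b/N$ |

The zero has a short explanation. A fitted model with an intercept has zero average residual on past winners. Bias can therefore arise only if the next winner leans further toward the current estimation error than past winners did. Past winners leaned toward the errors of earlier models. When no data are discarded, the covariance of each earlier error with the current error equals the variance of the current error, to first order. So past and future winners lean by the same amount.

Our contributions are as follows.

(1) We give a non-asymptotic formula for maximization bias under general retraining schedules (Theorem 4.1). It covers logistic regression and growing dimension, and it describes the realized calibration error as well as its mean.

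(2) We show that full-history training cancels the bias and that forgetting by age does not (Corollary 4.2). In Example 1, the surviving term is proportional to $(d-1)(d-3)N^{-2}\log N$ (Theorem 4.4).

(3) We quantify the overcorrection of VAD and adjust its shrinkage factor, with no change to the ranking or the serving cost (Corollary 5.1).

## 2 Related Work

Maximization bias is also known as the optimizer's curse (Smith and Winkler, 2006). For independent samples, Iyengar, Lam and Wang (2023) give first-order corrections for smooth optimization problems. Berman, Zhang and Zhao (2026) compare corrections in randomized experiments. Theorem 4.1 of Fan et al. (2023) treats top-$\alpha$ selection in Gaussian generalized linear models. It has an $O(1/N)$ remainder, so it does not determine the coefficient of $1/N$. In these analyses the model does not choose its training data.

The closest work concerns adaptive sampling. Xu, Qin and Liu (2013) identify both a sampling bias and a maximization bias in bandit algorithms for advertising. Nie et al. (2018) prove that adaptively collected sample means are negatively biased under natural conditions. Shin, Ramdas and Rinaldo (2019) show that optimistic sampling and optimistic choosing push in opposite directions. Our results determine the net effect of the two in a regression setting. To our knowledge, the exact cancellation and its dependence on the schedule are new.

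Coad and Woodroofe (1998) approximate the bias of parameter estimates in sequentially designed linear models of fixed dimension. They justify their approximations in an averaged, "very weak" sense. We borrow their device of differentiating the likelihood in Theorem 4.4, which is pointwise in the parameter and reaches a higher order. The covariance property used after Example 1 is the classical one behind the test of Hausman (1978).

McMahan and Muralidharan (2012) ask whether predictions can be calibrated on the ads they themselves select, at the population level. Angelopoulos, Jordan and Tibshirani (2025) show that constant-step gradient descent controls the average residual through a telescoping sum. We study ordinary refitting, which has no such built-in control.

## 3 Preliminaries and Problem Setting

An ad has features $x\in\mathbb R^p$, one coordinate of which is constant and equal to one. A parameter $\theta$ predicts $\phi(\theta^\top x)$. Let $Q_\vartheta$ be the distribution of the displayed ad when $\vartheta$ is deployed, and write $Q_\vartheta[g]$ for the mean of $g$ under it. Given the history $\mathcal F_{t-1}$, the $t$-th impression has $x_t\sim Q_{\vartheta_t}$.

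Fix $K\ge1$. Unless stated otherwise, constants $c,C>0$ and $O(\cdot)$ terms depend only on $K$ and $\phi$. In particular, they do not depend on $p$.

**Assumption 3.1 (Correct model).** We have $y_t=\phi(\theta_*^\top x_t)+\varepsilon_t$. Given $\mathcal F_{t-1}$ and $x_t$, the noise has mean zero, variance $\sigma^2(x_t)$, and sub-Gaussian norm at most $K$. The link has three bounded derivatives, and $\phi'>0$. The parameter set $\Theta$ is compact and convex, lies in the ball of radius $K$ about $0$, and contains the ball of radius $1/K$ about $\theta_*$.

A *schedule* is a deterministic sequence of probability vectors $w_n=(w_{n,t})_{t\le n}$, padded with zeros, with $w_0=0$. Fix $\hat\theta_0\in\Theta$. With $\Phi'=\phi$, let $\hat\theta_n$ be a measurable minimizer over $\Theta$ of
$$F_n(\theta)=\sum_t w_{n,t}\{\Phi(\theta^\top x_t)-y_t\,\theta^\top x_t\}.$$
This includes weighted logistic regression and least squares.

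**Assumption 3.2 (Spread weights).** There is a memory length $W\in\{1,2,\dots,\infty\}$ such that $w_{n,t}\le K/N_n$, where $N_n=\min(n,W)$. We set $N_0=1$.

In the **closed loop**, $\vartheta_t=\hat\theta_{t-1}$. In the **open loop**, $\vartheta_t=\theta_*$, so the features are independent draws from the limiting distribution of winners.

Fix a unit vector $a$. In both loops, the calibration error on the model's own winners and the maximization bias are
$$\mathcal E_n=Q_{\hat\theta_n}\big[(a^\top x)\{\phi(\hat\theta_n^\top x)-\phi(\theta_*^\top x)\}\big],\qquad B_n=\mathbb E\,\mathcal E_n .$$
The main case is $a^\top x=1$, which gives the bias defined by Fan et al. Other choices measure calibration along a feature, such as membership in a group.

Write $\phi'_*=\phi'(\theta_*^\top x)$ and $\phi''_*=\phi''(\theta_*^\top x)$, and set
$$H(\vartheta)=Q_\vartheta[\phi'_*xx^\top],\qquad J(\vartheta)=Q_\vartheta[\sigma^2(x)xx^\top],\qquad h(\vartheta)=H(\vartheta)a.$$
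We write $H$ and $J$ for the values at $\theta_*$.

**Assumption 3.3 (Smooth selection).** There is a matrix $D$ such that, for all $\vartheta\in\Theta$ and all unit vectors $v$:

1. Under $Q_\vartheta$, $v^\top x$ has sub-Gaussian norm at most $K$ and second moment at least $1/K$.
2. $|(Q_\vartheta-Q_{\theta_*})[g\cdot(v^\top x)^2]|\le K|\vartheta-\theta_*|$ for each $g\in\{\phi'_*,\ \sigma^2(x),\ (a^\top x)\phi''_*\}$.
3. $|h(\vartheta)-h(\theta_*)-D(\vartheta-\theta_*)|\le K|\vartheta-\theta_*|^2$.

Only averages need to be smooth. Lemma 4.3 shows that hard top-$\alpha$ selection from a Gaussian pool qualifies.

## 4 Quantifying Maximization Bias in the Closed Loop

Define
$$V=H^{-1}JH^{-1},\qquad b=\operatorname{tr}(DV),\qquad s_n=|w_n|^2 .$$
Thus $1/s_n$ is the effective sample size. In the closed loop, define the **overlap**
$$\rho_n=\frac1{s_n}\sum_t w_{n,t}\,\langle w_{t-1},w_n\rangle. \tag{1}$$
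It measures how much data the current model shares with the models that selected its training set. In the open loop, set $\rho_n=0$.

**Theorem 4.1.** Suppose Assumptions 3.1–3.3 hold, $n\ge1$, and $N=N_n\ge p$. Let $\kappa=p/N$ and $\delta=\kappa^{3/2}\log(e/\kappa)$. In either loop,
$$|B_n-(1-\rho_n)s_nb|\le C\delta. \tag{2}$$
Moreover, with $\bar\varepsilon_n=\sum_t w_{n,t}(a^\top x_t)\varepsilon_t$,
$$\mathbb E\,|\mathcal E_n-\bar\varepsilon_n-(1-\rho_n)s_nb|\le C\delta+C\sqrt p/N. \tag{3}$$

**Remark.** 1. The factor $1-\rho_n$ does not depend on the link, the candidate distribution, or the selection rule.

2. The term $\bar\varepsilon_n$ is centered and has standard deviation $O(N^{-1/2})$. Suppose $b\asymp p$, $s_n\asymp1/N$ and $\sqrt N\ll p\ll N$. Then (3) gives $\mathcal E_n/(s_nb)-(1-\rho_n)\to0$ in probability, so the effect is visible in a single run.

**Corollary 4.2.** Under the same assumptions, the closed loop satisfies the following.

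(a) *Full history.* Let $W=\infty$ and let $w_n$ be uniform on $\{1,\dots,m(n)\}$, where $n/K\le m(n)\le n$. Then $\rho_n=1-1/m(n)$, we have $|B_n|\le C\delta$ for $n\ge p$, and
$$\sum_{n\ge0}|B_n|\le Cp .$$
By comparison, the open loop with $m(n)=n$ has $\sum_{n\le T}B_n=b\log(T/p)+O(p)$ for $T\ge p$.

(b) *Sliding window.* If $w_n$ is uniform on the latest $N_n$ impressions, then $\rho_n=(W-1)/(2W)$ for $n\ge2W$.

(c) *Exponential forgetting.* If $w_{n,t}\propto(1-1/W)^{n-t}$ with $W<\infty$, then $\rho_n\to(W-1)/(2W-1)$.

(d) *Any weighting by age.* If $w_{n,t}=f(n+1-t)$ for all large $n$, with $f$ finitely supported, then $\rho_n\le2/3$ for all large $n$.

Part (a) allows infrequent retraining, for example only when the log has doubled. For $a^\top x=1$, the closed loop has $B_n=\mathbb E[\phi(\hat\theta_n^\top x_{n+1})-y_{n+1}]$. Hence the expected totals of predicted and actual clicks differ by at most $Cp$ at every horizon.

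We next check Assumption 3.3. In the **Gaussian pool** of Fan et al., an affine change of features gives $x=(1,z)$ with $z\sim\mathcal N(0,I_d)$. Write $\theta=(\gamma,\beta)$ and assume $r=|\beta_*|>0$. An ad is selected when $u^\top z\ge q$, where $u=\beta/|\beta|$ and $q$ is the $(1-\alpha)$-quantile of $\mathcal N(0,1)$. If $\beta=0$, any fixed direction is used. We take $a^\top x=1$. Let $Z$ be a standard normal variable conditioned to exceed $q$, with mean $\mu$ and variance $\tau^2$.

**Lemma 4.3.** Under Assumption 3.1, Assumption 3.3 holds in both cases below, after enlarging $K$ by an amount independent of the dimension.

(a) *Randomized selection.* Here $dQ_\vartheta\propto\pi(\vartheta^\top x)\,dQ$, where $Q$ is any distribution satisfying condition 1 and the winning probability $\pi:\mathbb R\to(0,1]$ has two bounded derivatives.

(b) *The Gaussian pool,* with $\alpha$ and $r$ fixed. For logistic regression, and for linear regression with noise variance $\sigma^2$, we have respectively
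$$b=\frac{(d-1)\mu}{r}\cdot\frac{\phi'(\gamma_*+rq)}{\mathbb E\,\phi'(\gamma_*+rZ)},\qquad b=\frac{(d-1)\mu\sigma^2}{r}. \tag{4}$$

In the linear Gaussian case we can identify what remains after the cancellation.

**Theorem 4.4.** Consider the Gaussian pool with $d\ge2$, the identity link, and independent $\mathcal N(0,\sigma^2)$ noise. Select the first $d+1$ ads using one uniformly random direction. Afterwards, refit unconstrained least squares on the full history after every impression. For fixed $d,\alpha,r,\sigma$, as $n\to\infty$,
$$B_n=\frac{(d-1)(d-3)\,\mu\,\sigma^4}{2\,\tau^2r^3}\cdot\frac{\log n}{n^2}+O(n^{-2}).$$

Feedback thus reduces the bias from order $1/n$ to order $n^{-2}\log n$. For large $n$, the winners are overestimated if $d\ge4$ and underestimated if $d=2$.

## 5 Overlap-adjusting Debiasing Algorithm

Consider either model in Lemma 4.3(b), with $\alpha\le1/2$. VAD replaces the score $\hat\gamma_n+\hat\beta_n^\top z$ by $\hat\gamma_n+\lambda\hat\beta_n^\top z$. For $\lambda>0$, this changes neither the ranking nor the collected data. When its variance estimate is exact, VAD uses
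$$1-\lambda_{\rm VAD}=\operatorname{tr}\operatorname{Cov}(\hat\beta_n)/|\hat\beta_n|^2,$$
which we clip at $1/2$.

To first order, this factor is the same in both loops, although the biases differ. Algorithm 1 accounts for the difference. Let $b(\theta)$ denote (4) evaluated at $\theta$, with $\sigma$ known in the linear case, and let
$$\nu(\theta)=|\beta|\,\mathbb E[Z\phi'(\gamma+|\beta|Z)].$$

**Algorithm 1: Overlap-adjusting debiasing**

1. Fit $\hat\theta_n$, and compute $s_n$ and $\rho_n$ from the schedule.
2. Set $1-\lambda=(1-\rho_n)s_n\,b(\hat\theta_n)/\nu(\hat\theta_n)$, clipped to $[-1/2,1/2]$. If $\hat\beta_n=0$, set $\lambda=1$.
3. Output $z\mapsto\phi(\hat\gamma_n+\lambda\hat\beta_n^\top z)$.

**Corollary 5.1.** Under the conditions of Theorem 4.1, Algorithm 1 has bias $O(\delta)$. VAD has bias
$$s_n\big\{(1-\rho_n)b-\nu(\theta_*)\operatorname{tr}(V_\beta)/r^2\big\}+O(\delta),$$
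where $V_\beta$ is the slope block of $V$. The constants may also depend on $\alpha$ and $r$.

In the linear model, $\nu(\theta_*)=r\mu$ and $\operatorname{tr}V_\beta=\sigma^2(d-1+\tau^{-2})$. With the full history, the leading bias of VAD is therefore $-\{b+\mu\sigma^2/(r\tau^2)\}/n$. This is the last row of Example 1.

## 6 Conclusion

Maximization bias depends on how the training data were selected, and predictor variance alone does not determine it. A system that keeps all its own winners removes the bias to first order, while a sliding window removes half. This does not conflict with the experiments of Fan et al., where the covariate shift is imposed from outside.

Our results are theoretical and concern correctly specified generalized linear models with smooth selection. They do not cover neural networks, exact ties among finitely many ads, or binned calibration error. We also leave open the largest overlap attainable in Corollary 4.2(d).

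## A Proofs

### A.1 Auxiliary results

Write $U=O_*(y)$ if $\|\,|U|\,\|_{L^k}\le C_ky$ for every $k$. Matrices carry the operator norm. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

For martingale differences $d_t$ in a Hilbert space and $k\ge2$, Burkholder's (1988) inequality gives
$$\Big\|\sum_t d_t\Big\|_{L^k}\le C_k\Big(\sum_t\|d_t\|_{L^k}^2\Big)^{1/2}.$$

Set $\kappa_n=p/N_n$, $\Delta_n=\hat\theta_n-\theta_*$ and $\xi_n=\sum_tw_{n,t}x_t\varepsilon_t$. Since $s_n\le K/N_n$ and $x_t\varepsilon_t=O_*(\sqrt p)$, we have $\xi_n=O_*(\sqrt{\kappa_n})$ for all $n$. When $n$ is fixed we abbreviate $N=N_n$ and $\kappa=\kappa_n$. If $\kappa\le1$, then
$$\sum_tw_{n,t}\sqrt{\kappa_{t-1}}\le C\sqrt\kappa,\qquad \sum_tw_{n,t}\min(\kappa_{t-1},\sqrt{\kappa_{t-1}})\le C\kappa\log(e/\kappa). \tag{5}$$
To see this, use $w_{n,t}\le K/N$ for $t\le N$, and $\kappa_{t-1}=\kappa$ for $N<t\le n$.

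The first lemma is a standard chaining bound.

**Lemma A.1.** Let $X_t(\eta)$ be adapted and continuous in $\eta$, which ranges over a product of two unit balls of $\mathbb R^p$. Suppose $X_t(0)=0$ and, for all integers $k\ge2$,
$$\mathbb E_{t-1}|X_t(\eta)-X_t(\eta')|^k\le k!\,\ell^2(C|\eta-\eta'|)^k.$$
Then $\sup_\eta|\sum_tw_{n,t}(X_t-\mathbb E_{t-1}X_t)(\eta)|=O_*(\ell\sqrt\kappa+\kappa)$.

*Proof.* Expanding the exponential bounds the conditional moment generating function of a centered increment by $\exp(C\lambda^2\ell^2|\eta-\eta'|^2)$ for $|\lambda|\le c/|\eta-\eta'|$. Iterating over $t$, an increment of the weighted sum exceeds $C|\eta-\eta'|(\ell\sqrt{y/N}+y/N)$ in absolute value with probability at most $2e^{-y}$.

Take $2^{-j}$-nets of size $e^{Cp(j+1)}$. Apply this bound to the links between successive nets, with $y$ replaced by $C'p(j+1)+y$ for a large $C'$. Summing over $j$, the supremum is at most $C\{\ell\sqrt{(p+y)/N}+(p+y)/N\}$ with probability at least $1-Ce^{-y}$. Integrating this tail proves the claim. ∎

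Define
$$\omega(\Delta,x)=\phi((\theta_*+\Delta)^\top x)-\phi(\theta_*^\top x)-\phi'_*\,\Delta^\top x,$$
$$M=\sum_tw_{n,t}\{\phi'(\theta_*^\top x_t)x_tx_t^\top-H(\vartheta_t)\},$$
$$\Lambda(\Delta)=\sum_tw_{n,t}\{x_t\,\omega(\Delta,x_t)-Q_{\vartheta_t}[x\,\omega(\Delta,x)]\}.$$
Then we have the exact decomposition
$$\nabla F_n(\theta_*+\Delta)=\sum_tw_{n,t}\{H(\vartheta_t)\Delta+Q_{\vartheta_t}[x\,\omega(\Delta,x)]\}+M\Delta+\Lambda(\Delta)-\xi_n. \tag{6}$$

**Lemma A.2.** We have $H\succeq cI$, and for every $n\ge0$,
$$\Delta_n=O_*(\min(1,\sqrt{\kappa_n})),\qquad \Delta_n-H^{-1}\xi_n=O_*(\min(\kappa_n,\sqrt{\kappa_n})).$$
If $n\ge1$ and $\kappa\le1$, then also $M=O_*(\sqrt\kappa)$, and both $\Lambda(\Delta_n)$ and $\nabla F_n(\hat\theta_n)$ are $O_*(\kappa^{3/2})$.

*Proof.* Let $v$ be a unit vector. By condition 1, for a large constant $A$, the event $\{|\theta_*^\top x|\le A,\ |v^\top x|\le A\}$ contributes at least $1/(2K)$ to $Q_\vartheta[(v^\top x)^2]$. Since $\phi'$ is bounded below on $[-2A,2A]$, we obtain $H\succeq cI$ and
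$$Q_\vartheta\big[(v^\top x)\{\phi((\theta_*+Rv)^\top x)-\phi(\theta_*^\top x)\}\big]\ge cR\qquad(0<R\le1). \tag{7}$$
If $n=0$ or $\kappa_n>1$, the claims follow from $|\Delta_n|\le2K$ and the bound on $\xi_n$. Assume from now on that $n\ge1$ and $\kappa\le1$.

*Empirical terms.* Lemma A.1 applied to $\phi'_*(u^\top x)(v^\top x)$, with $\ell=1$, gives $M=O_*(\sqrt\kappa)$. Next,
$$|\omega(Ru,x)-\omega(Ru',x)|\le CR\,|(u-u')^\top x|\,\min(1,R|u^\top x|+R|u'^\top x|).$$
The $k$-th power of the minimum is at most its square. By Hölder's inequality and condition 1, Lemma A.1 therefore applies to $R^{-1}(v^\top x)\omega(Ru,x)$ with $\ell=R$. Thus, for every $R>0$,
$$\Gamma(R):=\sup_{|\Delta|\le R}|\Lambda(\Delta)|=O_*(R^2\sqrt\kappa+R\kappa).$$

*Size of $\Delta_n$.* Let $R\le1$. If $|\Delta_n|\ge R$ and $v=\Delta_n/|\Delta_n|$, convexity gives $v^\top\nabla F_n(\theta_*+Rv)\le0$. By (6) and (7), this forces
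$$cR\le R\|M\|+\Gamma(R)+|\xi_n|.$$
The right side is $O_*(\sqrt\kappa)$, so $\mathbb P(|\Delta_n|\ge R)\le C_k(\sqrt\kappa/R)^k$ for every $k$. Since $|\Delta_n|\le2K$, we get $\Delta_n=O_*(\sqrt\kappa)$.

*Remainders.* We have
$$|\Lambda(\Delta_n)|\le\Gamma(\sqrt\kappa)+\sum_{j\ge1}\Gamma(2^j\sqrt\kappa)\,\mathbf 1\{|\Delta_n|>2^{j-1}\sqrt\kappa\}.$$
In the $j$-th term the two factors are $O_*(4^j\kappa^{3/2})$ and $O_*(8^{-j})$. Hence $\Lambda(\Delta_n)=O_*(\kappa^{3/2})$.

By (6), $\nabla F_n(\hat\theta_n)=O_*(1)$. This gradient vanishes unless $|\Delta_n|\ge1/K$, and the indicator of that event is at most $(K|\Delta_n|)^3$. So the gradient is $O_*(\kappa^{3/2})$.

Finally, $|Q_\vartheta[x\,\omega(\Delta,x)]|\le C|\Delta|^2$. Condition 2 and (5) give $\sum_tw_{n,t}H(\vartheta_t)=H+O_*(\sqrt\kappa)$. Substituting into (6) yields $H\Delta_n=\xi_n+O_*(\kappa)$. ∎

### A.2 Proof of Theorem 4.1

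*Step 1: subtract the fitted equation.* By definition,
$$\mathcal E_n=h(\hat\theta_n)^\top\Delta_n+Q_{\hat\theta_n}[(a^\top x)\,\omega(\Delta_n,x)].$$
Taylor's theorem and conditions 1 and 2 give
$$\big|(Q_\vartheta-Q_{\theta_*})[(a^\top x)\,\omega(\Delta,x)]\big|\le C|\vartheta-\theta_*||\Delta|^2+C|\Delta|^3.$$
Take the inner product of (6), at $\Delta=\Delta_n$, with $a$, and subtract it from $\mathcal E_n$. By the last bound, (5) and Lemma A.2, the terms involving $\omega$ cancel up to $O_*(\kappa^{3/2})$. Hence
$$\mathcal E_n-\bar\varepsilon_n=\Big\{h(\hat\theta_n)-\sum_tw_{n,t}h(\vartheta_t)-Ma\Big\}^{\!\top}\Delta_n+O_*(\kappa^{3/2}). \tag{8}$$

*Step 2: linearize every past model.* Let $\tilde w=\sum_tw_{n,t}w_{t-1}$ in the closed loop and $\tilde w=0$ in the open loop. Then $\langle\tilde w,w_n\rangle=\rho_ns_n$, and (5) gives $|\tilde w|\le C/\sqrt N$.

Conditions 2 and 3 imply $\|D\|\le K$. Condition 3, Lemma A.2 and (5) give
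$$h(\hat\theta_n)-\sum_tw_{n,t}h(\vartheta_t)=DH^{-1}\sum_t(w_{n,t}-\tilde w_t)x_t\varepsilon_t+O_*(\kappa\log(e/\kappa)).$$
Define the martingale differences
$$U_t=(w_{n,t}-\tilde w_t)DH^{-1}x_t\varepsilon_t-w_{n,t}\{\phi'(\theta_*^\top x_t)(a^\top x_t)x_t-h(\vartheta_t)\},$$
$$Y_t=w_{n,t}H^{-1}x_t\varepsilon_t.$$
Their sums $U$ and $Y$ are $O_*(\sqrt\kappa)$, and (8) becomes
$$\mathcal E_n-\bar\varepsilon_n=U^\top Y+O_*(\delta). \tag{9}$$

*Step 3: compute the mean.* The second part of $U_t$ is conditionally uncorrelated with $Y_t$, because $\varepsilon_t$ is centered given $\mathcal F_{t-1}$ and $x_t$. Therefore
$$P:=\sum_t\mathbb E_{t-1}[U_t^\top Y_t]=\sum_t(w_{n,t}-\tilde w_t)\,w_{n,t}\operatorname{tr}\big(DH^{-1}J(\vartheta_t)H^{-1}\big).$$
By condition 2, the trace equals $b+O(p|\vartheta_t-\theta_*|)$. Cauchy–Schwarz, Lemma A.2 and (5) now give
$$\mathbb E|P-(1-\rho_n)s_nb|\le Cp\,|w_n-\tilde w|\Big(\sum_tw_{n,t}^2\min(1,\kappa_{t-1})\Big)^{1/2}\le C\delta. \tag{10}$$
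Since $\mathbb E\,U^\top Y=\mathbb EP$ and $\mathbb E\bar\varepsilon_n=0$, this proves (2).

*Step 4: bound the fluctuation.* The difference $U^\top Y-P$ is the sum of the martingale differences
$$U_t^\top\sum_{j<t}Y_j+Y_t^\top\sum_{j<t}U_j+\big(U_t^\top Y_t-\mathbb E_{t-1}[U_t^\top Y_t]\big).$$
Put $g_t=w_{n,t}+\tilde w_t$. The conditional covariance matrices of $U_t$ and $Y_t$ are at most $Cg_t^2I$ and $Cw_{n,t}^2I$. Also $U_t^\top Y_t=O_*(p\,g_tw_{n,t})$. Hence
$$\mathbb E(U^\top Y-P)^2\le Cp\,|g|^2s_n+Cp^2\sum_tg_t^2w_{n,t}^2\le Cp/N^2.$$
Together with (9) and (10), this proves (3). ∎

### A.3 Proofs of Corollary 4.2, Lemma 4.3 and Corollary 5.1

*Proof of Corollary 4.2.* (a) For $2\le t\le m(n)$, the support of $w_{t-1}$ lies in that of $w_n$. So $\langle w_{t-1},w_n\rangle=1/m(n)=s_n$, while the term $t=1$ vanishes. This gives $\rho_n=1-1/m(n)$. As $|b|\le Cp$, (2) yields $|B_n|\le C\delta$ for $n\ge p$.

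We always have $|B_n|\le C$, and $\sum_{n\ge p}(p/n)^{3/2}\log(en/p)\le Cp$. Both statements about sums follow.

(b)–(d) Suppose the weights involved are given by an age profile $f$ on the positive integers. Then (1) reads
$$\rho_ns_n=\sum_{j,k\ge1}f(j)f(k)f(j+k),\qquad s_n=\sum_jf(j)^2.$$
The uniform profile gives (b). The geometric profile gives (c), after passing to the limit by dominated convergence.

For (d), extend $f$ evenly to $\mathbb Z$ with $f(0)=0$. Three nonzero integers with sum zero have six possible sign patterns, and each pattern contributes $\rho_ns_n$. By Cauchy–Schwarz,
$$6\rho_ns_n=\sum_{i+j+k=0}f(i)f(j)f(k)\le\sum_{i\in\mathbb Z}f(i)\sum_{j\in\mathbb Z}f(j)^2=4s_n.$$
This proves (d). ∎

*Proof of Lemma 4.3.* (a) The truncation used for (7) bounds $Q[\pi(\vartheta^\top x)]$ and $Q[\pi(\vartheta^\top x)(v^\top x)^2]$ below. Thus $dQ_\vartheta/dQ\le C$, and condition 1 holds.

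By Cauchy–Schwarz, the first two directional derivatives of $\vartheta\mapsto Q[\pi(\vartheta^\top x)g]$ are bounded by $C\,Q[g^2]^{1/2}$. By the quotient rule, the same holds for $Q_\vartheta[g]$. This gives conditions 2 and 3.

(b) A winner in direction $u$ can be written as
$$z_u=G+(Z-u^\top G)u,$$
with $G\sim\mathcal N(0,I_d)$ independent of $Z$. Condition 1 follows. Let $u_*=\beta_*/r$, so that $|u-u_*|\le2|\beta-\beta_*|/r$.

For condition 2, let $z'$ be the projection of a candidate on the span of $u$ and $u_*$. Given $|z'|$, the two selection events differ with probability at most $C|u-u_*|$, by rotation invariance. Moreover $\mathbb E[(v^\top x)^2\mid z']\le1+|z'|^2$, and each $g$ in condition 2 is bounded. This proves condition 2.

For condition 3, write $h=\mathbb E[\phi'(\gamma_*+\beta_*^\top z_u)\,(1,z_u)]$ and extend this formula to $|u|\le1$. Linear functionals of $z_u$ with unit norm, and their first two directional derivatives in $u$, have moments bounded independently of $d$. So $h$ has two bounded derivatives in $u$. The map $\beta\mapsto u$ is smooth near $\beta_*$ and bounded elsewhere, which gives condition 3.

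At $u_*$, the derivative of $z_u$ in a direction $v\perp u_*$ is $(Z-u_*^\top G)v-(v^\top G)u_*$. The derivative of $h$ is therefore
$$\mathbb E\big[Z\phi'(\gamma_*+rZ)-r\phi''(\gamma_*+rZ)\big]\,(0,v)=\mu\,\phi'(\gamma_*+rq)\,(0,v),$$
by integration by parts. Hence $D=\mu\phi'(\gamma_*+rq)\Pi/r$, where $\Pi$ projects on the slopes orthogonal to $u_*$.

On the range of $\Pi$, the matrix $H$ acts as multiplication by $\mathbb E\phi'(\gamma_*+rZ)$. Finally, $J=H$ in the logistic model and $J=\sigma^2H$ in the linear model. This proves (4). ∎

*Proof of Corollary 5.1.* Shrinkage changes $\mathcal E_n$ by
$$\mathbb E_Z\big[\phi(\hat\gamma_n+\lambda|\hat\beta_n|Z)-\phi(\hat\gamma_n+|\hat\beta_n|Z)\big]=-(1-\lambda)\nu(\hat\theta_n)+O((1-\lambda)^2).$$
We have $\mathbb E\,\xi_n\xi_n^\top=\sum_tw_{n,t}^2\,\mathbb EJ(\vartheta_t)=s_nJ+O(\sqrt\kappa/N)$ in operator norm. With Lemma A.2, this gives
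$$\operatorname{tr}\operatorname{Cov}(\hat\beta_n)=s_n\operatorname{tr}V_\beta+O(\kappa^{3/2}).$$

The functions $\nu$, $1/\nu$, $b/d$ and $|\beta|^{-2}$ are bounded and Lipschitz on a fixed neighborhood of $\theta_*$. The indicator that $\hat\theta_n$ leaves this neighborhood is $O_*(\kappa^{3/2})$. Inside it, clipping is inactive when $\kappa$ is small. Therefore, up to $O_*(\kappa^{3/2})$, the factor $1-\lambda$ equals $s_n\operatorname{tr}V_\beta/r^2$ for VAD and $(1-\rho_n)s_nb/\nu(\theta_*)$ for Algorithm 1. Both quantities are $O(\kappa)$, and (2) gives the claims. When $\kappa$ is bounded below, the claims hold by boundedness. ∎

### A.4 Proof of Theorem 4.4

In this subsection constants may depend on $d,\alpha,r,\sigma$. Each $L^k$ bound is required only beyond a sample size depending on $k$. Let $u_t$ be the direction deployed after $t$ impressions. Let $\bar z_t$ and $\Sigma_t$ be the sample mean and covariance of $z_1,\dots,z_t$, with divisor $t$. Take $\beta_*=re_1$, and let $\perp$ denote projection orthogonal to $e_1$.

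*Step 1: inverse moments.* The law of $(z_1,\dots,z_t)$ has density at most $\alpha^{-t}$ with respect to independent standard Gaussians. Under the latter law, $(\Sigma_t^{-1})_{ii}$ is distributed as $t/\chi^2_{t-d}$. The Chernoff bound $\mathbb P(\chi_m^2\le ym)\le(ey)^{m/2}$ then gives, for $t\ge2d$ and $y\ge2e$,
$$\mathbb P\big((\Sigma_t^{-1})_{ii}\ge y\big)\le\alpha^{-t}(2e/y)^{t/4}.$$
Hence $\Sigma_t^{-1}=O_*(1)$, uniformly in $(\theta_*,\sigma)$.

*Step 2: an exact identity.* Define the statistic $L_n=(\sum_tx_tx_t^\top)^{-1}(1,\mu u_n)$. Then $\mathcal E_n=L_n^\top\sum_tx_t\varepsilon_t$.

Selection contributes no parameter-dependent factor to the likelihood. So the score for $\theta_*$ is $\sigma^{-2}\sum_tx_t\varepsilon_t$, and the score for $\log\sigma$ is
$$S_n=\sum_{t\le n}(\varepsilon_t^2/\sigma^2-1).$$
For large $n$, the products of $L_n$ with these scores have locally bounded second moments, by Step 1. We may therefore differentiate under the expectation, which gives
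$$B_n=\sigma^2\operatorname{div}_{\theta_*}\mathbb EL_n.$$

The slope block of $L_n$ is $n^{-1}\Sigma_n^{-1}(\mu u_n-\bar z_n)$. The law of the sequence $(z_t,u_t)$ does not depend on $\gamma_*$. It is unchanged by a common rescaling of $(\beta_*,\sigma)$ and is equivariant under orthogonal maps. So the expected slope block has the form $n^{-1}g_n(r/\sigma)\beta_*/r$, where
$$g_n=\mathbb ET_n,\qquad T_n=e_1^\top\Sigma_n^{-1}(\mu u_n-\bar z_n).$$
Its divergence is $n^{-1}\{\partial_rg_n+(d-1)g_n/r\}$. Since $r\partial_rg_n=-\sigma\partial_\sigma g_n=-\mathbb E[T_nS_n]$, we obtain
$$B_n=\frac{\sigma^2}{nr}\,\mathbb E[T_n(d-1-S_n)]. \tag{11}$$
By scaling, we take $\sigma=1$ from now on.

*Step 3: correlations with the score.* Call $X=\sum_{t\le n}c_t\chi_t$ a *linear term* if both of the following hold:

- The $c_t$ are deterministic, and $|c_t|\le C\ell_t$ with $\ell_t=\log(en/t)/n$.
- For a fixed polynomial $P$, either $\chi_t=P(z_t)\varepsilon_t$ or $\chi_t=P(z_t)-\mathbb E_{t-1}P(z_t)$.

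The partial sums satisfy $X_t=O_*(\sqrt t\,\ell_t)=O_*(n^{-1/2})$. Also $S_t=O_*(\sqrt t)$.

Put $\zeta_t=t^{-1}\sum_{j\le t}(z_j-\mu e_1)\varepsilon_j$. Least squares gives
$$\hat\beta_t-\beta_*=\Sigma_t^{-1}\{\zeta_t-(\bar z_t-\mu e_1)\bar\varepsilon_t\}. \tag{12}$$
Thus $u_t-e_1=O_*(t^{-1/2})$. By the formula for $z_u$, each $\mathbb E_{t-1}P(z_t)$ is a polynomial in $u_{t-1}$. For any two linear terms it follows that
$$\mathbb E_{t-1}[\chi_t\chi'_t]=\text{constant}+O_*(t^{-1/2}),\qquad \mathbb E_{t-1}[\chi_t(\varepsilon_t^2-1)]=0. \tag{13}$$
In particular, $X_tS_t$ is a centered martingale. We claim that linear terms satisfy
$$\mathbb E[XX'S_n]=O(n^{-1}),\qquad \mathbb E[XX'X''S_n]=O(n^{-3/2}). \tag{14}$$

To prove this, expand the change of each product at time $t$. Terms containing exactly one increment have mean zero. So do terms containing exactly two increments, one of which belongs to $S$.

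For the first product, the remaining terms are $c_tc'_t\chi_t\chi'_tS_{t-1}$ and the product of all three increments. Both have mean $O(\ell_t^2)$, by (13) and $\mathbb ES_{t-1}=0$.

For the second product, terms such as $c_tc'_t\chi_t\chi'_tX''_{t-1}S_{t-1}$ have mean $O(\ell_t^2n^{-1/2})$, by (13) and $\mathbb E[X''_{t-1}S_{t-1}]=0$. Terms with at least three increments have mean $O(\ell_t^3\sqrt n+\ell_t^2n^{-1/2})$. Since $\sum_t\ell_t^k=O(n^{1-k})$, (14) follows.

*Step 4: expansions.* Call $\bar P_n=n^{-1}\sum_tP(z_t)-\mathbb EP(z_{e_1})$ a *centered average*. Splitting it into martingale and predictable parts shows that $\bar P_n=O_*(n^{-1/2})$. Hence $\Sigma_t=\Sigma+O_*(t^{-1/2})$, where $\Sigma=\operatorname{diag}(\tau^2,1,\dots,1)$. By (12),
$$u_t-e_1=\zeta_{t,\perp}/r+O_*(1/t).$$
Insert this into the predictable part of $\bar P_n$, and use $\sum_{j\le i<n}1/i\le\log(en/j)$. We get
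$$\bar P_n=(\text{a sum of two linear terms})+\frac1n\sum_{t\le n}\eta_t, \tag{15}$$
where $\eta_t$ is $\mathcal F_{t-1}$-measurable and $O_*(1/t)$.

For a linear term $X$, the martingale property gives
$$\mathbb E[\eta_tXS_n]=\mathbb E[\eta_tX_{t-1}S_{t-1}]=O(\ell_t).$$
The last term in (15) is $O_*(n^{-1}\log n)$. Combining these facts with (14), if each of $A,A'$ is a centered average or a linear term, then
$$\mathbb E[AA'(d-1-S_n)]=O(1/n). \tag{16}$$

Now use
$$\Sigma_n^{-1}=\Sigma^{-1}-\Sigma^{-1}(\Sigma_n-\Sigma)\Sigma^{-1}+O_*(1/n).$$
It shows that $T_n-\tau^{-2}(\mu u_{n,1}-\bar z_{n,1})$ is a fixed linear combination of products $AA'$ as in (16), plus $O_*(n^{-3/2})$.

Define $m_t=\mathbb E[(1-u_{t,1})(d-1-S_t)]$. We have $\mathbb E_{t-1}z_t=\mu u_{t-1}$, and $z_t$ is independent of $\varepsilon_j$ for $j\ge t$. Therefore
$$\mathbb E[T_n(d-1-S_n)]=\frac{\mu}{\tau^2}\Big(\frac1n\sum_{t=0}^{n-1}m_t-m_n\Big)+O(1/n). \tag{17}$$

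*Step 5: evaluation of $m_t$.* With $\Delta=\hat\beta_t-\beta_*$, Taylor's theorem and the boundedness of $u_t$ give
$$1-u_{t,1}=\frac{|\Delta_\perp|^2}{2r^2}-\frac{|\Delta_\perp|^2\Delta_1}{r^3}+O(|\Delta|^4).$$
Substitute (12), the expansion of $\Sigma_t^{-1}$, and (15). This yields
$$1-u_{t,1}=\frac{|\zeta_{t,\perp}|^2}{2r^2}+(\text{a fixed cubic form in linear terms})+O_*(t^{-2}\log t).$$
By (14), the last two terms contribute $O(t^{-3/2}\log t)$ to $m_t$.

For the first term, note that
$$\mathbb E_{j-1}|z_{j,\perp}|^2=d-1+(\mathbb EZ^2-1)|u_{j-1,\perp}|^2=d-1+O_*(1/j).$$
Hence $\mathbb E|\zeta_{t,\perp}|^2=(d-1)/t+O(t^{-2}\log t)$. The expansion into increments from Step 3, with $\mathbb E[\varepsilon^2(\varepsilon^2-1)]=2$, gives
$$\mathbb E[|\zeta_{t,\perp}|^2S_t]=\frac1{t^2}\sum_{j\le t}\mathbb E\big[|z_{j,\perp}|^2(2+S_{j-1})\big]=\frac{2(d-1)}t+O(t^{-3/2}).$$
Consequently,
$$m_t=\frac{(d-1)(d-3)}{2r^2t}+O(t^{-3/2}\log t).$$
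The error is summable in $t$. Substituting into (17) and then into (11) proves the theorem for $\sigma=1$. The general case follows because multiplying $(\theta_*,\sigma)$ by a positive constant multiplies $B_n$ by the same constant. ∎
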